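\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\newcommand{\app}{\mathrm{app}}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Global Convergence of Approximate Scalar Quantizers
for Positive Lipschitz Densities and Many Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Approximate Lloyd-Max and Approximate Envelope quantizers of Anavangot and
Kumar replace the source density by local linear interpolants. The main theorem
about them asserts that their iterations converge to a limit independent of
the initialization. We show that this is false for general densities of
bounded slope, even when the number of levels is large. We then give a short
proof of the assertion, with an exponential rate, for every positive Lipschitz
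density on $[0,1]$ and every number of levels above a threshold that depends on
the density. Neither positivity nor the threshold can simply be dropped. The
proof traps the iterates between two equilibria and slides these together.
Under the same assumptions the limit has asymptotically optimal distortion,
although it need not be an exact minimizer.
\end{abstract}

\begin{IEEEkeywords}
Quantization (signal), Piecewise linear approximation, Global convergence,
Comparison principle
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ quantizer} that is designed on a small sensing device needs
a cheap design rule, and the outcome should not hinge on a good starting point.
The method of Lloyd and Max~\cite{Lloyd,Max} evaluates integrals of the source
density at every step. Anavangot and Kumar~\cite{AK} avoid them by interpolating
the density linearly between the two neighbors of each level. This gives the
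Approximate Lloyd-Max (ALM) quantizer and, when the output may not fall below
the input, the Approximate Envelope Quantizer (AEQ).

Each iteration of either scheme multiplies the vector of levels by a row
stochastic matrix. The main theorem of~\cite[Sec.~IV]{AK} states that the
product of these matrices has a limit $P^*$, that the levels converge to
$\vec q^{\,*}=P^*\vec q^{\,(0)}$, and that $\vec q^{\,*}$ does not depend on
$\vec q^{\,(0)}$. Its standing assumptions are that the density has bounded
slope and that the number of levels satisfies $K\gg1$.

In that generality the theorem is false, so we cannot prove it as printed. We
prove it with one added hypothesis, positivity of the density, and with
$K\gg1$ read as $K\ge K_0(f)$. The results below hold for both schemes.
\begin{enumerate}
\item For a positive Lipschitz density $f$ on $[0,1]$ and $K\ge K_0(f)$, all
three assertions hold and the convergence is exponential
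(Theorem~\ref{thm:main}).
\item For such a density, the ratio of the distortion of $\vec q^{\,*}$ to the
global minimum tends to $1$ as $K\to\infty$. Exact minimality can fail
(Remark~\ref{rem:opt}).
\item Convergence and uniqueness can each fail for a smooth positive density
at any prescribed $K\ge5$. Each can also fail for infinitely many $K$ with a
fixed $C^1$ density whose only zero is at $0$ (Theorem~\ref{thm:counter}).
\end{enumerate}

\textit{Key ideas} : We translate the end points from $0,1$ to $s,1+s$ and take
an equilibrium $\vec p(s)$ of the translated problem. Its levels are closely
spaced, and this makes it a barrier that the iterates cannot cross. Every
initialization lies between $\vec p(-1)$ and $\vec p(1)$. The slack $s$ at the
end points spreads to all the levels, after which the barriers $\vec p(\pm s)$
can be replaced by $\vec p(\pm\rho s)$ with a fixed $\rho<1$.

\section{Related Literature}
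The closest work is~\cite{AK}. The ALM design is developed further
in~\cite{AK21}, but the statements examined here are those of~\cite{AK}. The
argument there aims to show that the inner columns of the matrix product
vanish, and then studies the eigenvectors of the limit. However, the matrices
depend on the iterates. Vanishing of the inner columns therefore implies
neither that the two outer columns converge nor that they forget the
initialization. Both failures occur in Section~\ref{sec:counter}.

For the exact Lloyd iteration, Kieffer obtained an exponential rate under
log-concavity assumptions~\cite{Kieffer}. Wu proved convergence for continuous
positive densities on an interval~\cite{Wu}. Portales, Cazelles and Pauwels
proved convergence to a critical point in any dimension, for globally
subanalytic densities with compact convex support~\cite{PCP}. The exact
iteration decreases the distortion. ALM and AEQ can cycle, so descent arguments
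do not carry over to them in general.

Uniqueness for a large number of nodes is a known phenomenon. Barrow, Chui,
Smith and Ward proved it for best approximation of smooth functions with
positive second derivative by linear splines with free knots, and showed
nonuniqueness at any prescribed number of knots~\cite{BCSW}. Chow treated
piecewise polynomials~\cite{Chow}. Haynes and Kwok used $M$-function theory to
prove convergence of mesh generation iterations on fine grids~\cite{HK}.
Our use of barriers adapts the sliding method of Berestycki and
Nirenberg~\cite{BN} and the classical monotone iterations
of~\cite[Ch.~13]{OR}. The distortion estimate follows Panter and
Dite~\cite{PD}.

We borrow ideas from these works but use none of their results, and no lemma
of~\cite{AK}. Apart from elementary real analysis, the only tool is Brouwer's
theorem: a continuous map of a nonempty compact convex subset of
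$\mathbb R^n$ into itself has a fixed point. No spectral theory is needed.

\textit{Notations} : Inequalities between vectors are entrywise,
$\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all ones vector.
Constants in $O(\cdot)$ depend only on the density unless stated otherwise, and
$o(1)$ refers to $K\to\infty$ with the density fixed. We write $x\asymp y$ when
$x/y$ lies between two positive constants of this kind.

\textit{Organization} : Section~\ref{sec:model} puts the updates in a common
form. Section~\ref{sec:conv} contains the convergence proof, and
Section~\ref{sec:counter} the counterexamples.

\section{The Approximate Quantizers}\label{sec:model}

\subsection{Assumptions on the source distribution}
Except in Section~\ref{sec:counter}, the density $f$ is positive and Lipschitz
on $[0,1]$. Extend it by $f(0)$ to the left and by $f(1)$ to the right. Then
$L=\log f$ is Lipschitz on $\mathbb R$, with some constant $\lambda$.

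Put $N=K+1$ for ALM and $N=K$ for AEQ, and assume $N\ge3$. A \emph{level vector}
satisfies $0=q_0\le q_1\le\dots\le q_N=1$. Its distortion is
$\mathcal R(\vec q)=\int_0^1(Q(x)-x)^2f(x)\,dx$. For ALM, $Q(x)$ is the nearest
of $q_1,\dots,q_K$ to $x$. For AEQ, it is the least of them that is at
least $x$.

\subsection{ALM and AEQ level updates}
Let $1\le k\le N-1$, and let $a=q_{k-1}$ and $b=q_{k+1}$. If $a=b$, the new
level is $a$. Otherwise let $f_{\app}$ be the affine function that agrees with
$f$ at $a$ and $b$. ALM replaces $q_k$ by the root $u\in[a,b]$ of
\begin{equation}\label{eq:alm}
\int_{u^-}^{u^+}(u-x)f_{\app}(x)\,dx=0 .
\end{equation}
Here $u^-=(a+u)/2$ and $u^+=(u+b)/2$, except that $u^-=a$ for $k=1$ and $u^+=b$
for $k=N-1$. AEQ uses the root of
\begin{equation}\label{eq:aeq}
\int_a^u2(u-x)f_{\app}(x)\,dx-(b-u)^2f_{\app}(u)=0 .
\end{equation}
Denote the new level by $T_k(a,b)$. A \emph{sweep} updates all odd $k$ and then
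all even $k$, and $\vec q^{\,(i)}$ is the vector after $i$ sweeps. This is
Algorithm~1 of~\cite{AK} without its stopping rule.

\subsection{Level shifts as convex combinations}
Both equations are unchanged by translating or dilating $[a,b]$ and by
multiplying $f$ by a constant. The relative position of the root thus depends
only on $\Delta=L(b)-L(a)$. Evaluating the integrals
(Appendix~\ref{app:root}) shows that the root is unique and that
\begin{equation}\label{eq:psi}
\log\frac{u-a}{b-u}=\psi_k(\Delta),\qquad|\psi_k|\le\log3 .
\end{equation}
Each $\psi_k$ is one of four fixed smooth functions. For $2\le k\le N-2$ it is
a function $\psi$ independent of $k$, with $\psi(0)=0$. Equivalently,
\begin{equation}\label{eq:T}
T_k(a,b)=(1-t)a+tb,\qquad t=\tau_k(\Delta)\in[\tfrac14,\tfrac34],
\end{equation}
where $\tau_k=1/(1+e^{-\psi_k})$. Since always $|\Delta|\le\lambda$, the
derivatives of $\psi_k$ and $\tau_k$ that occur below are $O(1)$.

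The weights in \eqref{eq:T} that are used during a sweep define a row
stochastic matrix $P^{(i)}$ with $\vec q^{\,(i+1)}=P^{(i)}\vec q^{\,(i)}$.

\section{Convergence Analysis}\label{sec:conv}
Call an ordered vector $\vec p$ an \emph{equilibrium} if
$p_k=T_k(p_{k-1},p_{k+1})$ for $1\le k\le N-1$. A sweep updates each such entry
once, so its fixed points are exactly the equilibria. It maps the compact convex
set of ordered vectors with given end entries continuously into itself. By
Brouwer's theorem we may choose, for each $s\in[-1,1]$, an equilibrium
$\vec p(s)$ with
\[
p_0(s)=s,\qquad p_N(s)=1+s .
\]
Write $h_k=p_k-p_{k-1}$ and $\Delta_k=L(p_{k+1})-L(p_{k-1})$. The gaps $h_k$
sum to $1$ and adjacent gaps are within a factor $3$. Hence all are positive,
and
\begin{equation}\label{eq:equil}
\log h_k-\log h_{k+1}=\psi_k(\Delta_k).
\end{equation}

\begin{prop}[\textit{Equilibria are finely spaced}]\label{prop:fine}
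Uniformly in $s$ and $k$,
\[
h_k\asymp\frac1N,\qquad\sum_{j=2}^{N-2}|\Delta_{j+1}-\Delta_{j-1}|=o(1).
\]
\end{prop}
\begin{proof}
We have $\sum|\Delta_k|\le2\lambda$ and $\psi(0)=0$, so \eqref{eq:equil} gives
$\sum|\log h_k-\log h_{k+1}|=O(1)$. It follows that $h_k\asymp1/N$, and then that
$\sum|h_{k+1}-h_k|=O(1/N)$.

The sum in the statement is at most $4S(L)$, where
\[
S(G)=\sum_{k=1}^{N-1}|G(p_{k+1})-2G(p_k)+G(p_{k-1})| .
\]
Given $\varepsilon>0$, take a polynomial $G$ with
$\int_{-1}^2|L'-G'|\le\varepsilon$. Then $S(L-G)\le2\varepsilon$. The $k$-th term
of $S(G)$ is $|G'(p_k)(h_{k+1}-h_k)|+O(N^{-2})$, so $S(G)=O(1/N)$, with constants
that also depend on $G$. Thus $S(L)\le3\varepsilon$ for large $N$.
\end{proof}

\begin{prop}[\textit{Equilibria follow their end points}]\label{prop:lip}
There is $C=C(f)\ge1$ such that, for all large $N$ and all
$s,\tilde s\in[-1,1]$,
\[
\|\vec p(s)-\vec p(\tilde s)\|\le C|s-\tilde s| .
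\]
\end{prop}
\begin{proof}
Let $\vec d=\vec p(s)-\vec p(\tilde s)$ and $\sigma=|s-\tilde s|=|d_0|=|d_N|$. A
tilde marks the quantities that belong to $\vec p(\tilde s)$. Put
\begin{align*}
\ell_k&=L(p_k)-L(\tilde p_k),\\
\kappa_k&=\int_0^1\psi_k'\big(v\Delta_k+(1-v)\tilde\Delta_k\big)\,dv,
\qquad\kappa_0=\kappa_N=0,\\
J_k&=\log(h_k/\tilde h_k)+\kappa_{k-1}\ell_k+\kappa_k\ell_{k-1},
\quad1\le k\le N .
\end{align*}
The difference of the two copies of \eqref{eq:equil} has right side
$\kappa_k(\ell_{k+1}-\ell_{k-1})$. It can therefore be written as
\begin{equation}\label{eq:J}
J_{k+1}-J_k=(\kappa_{k+1}-\kappa_{k-1})\,\ell_k .
\end{equation}

We first recover $\vec d$ from $\vec J$. By the mean value theorem,
$\log(h_k/\tilde h_k)=(d_k-d_{k-1})/\bar h_k$ with $\bar h_k\asymp1/N$. Also
$\ell_k=c_kd_k$ with $|c_k|\le\lambda$. For large $N$, the definition of $J_k$
thus becomes
\begin{equation}\label{eq:rec}
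d_k=r_kd_{k-1}+\mu_kJ_k,
\end{equation}
with $r_k=1+O(1/N)$ and $\mu_k\asymp1/N$. Setting $W_k=r_1\cdots r_k\asymp1$,
we get
\begin{equation}\label{eq:sol}
d_k=W_k\Big(d_0+\sum_{j=1}^k\frac{\mu_j}{W_j}J_j\Big).
\end{equation}
Hence $\|\vec d\|=O(\sigma+\|\vec J\|)$, and it suffices to prove
$\|\vec J\|=O(\sigma)$.

At $k=N$, \eqref{eq:sol} shows that a weighted average of the $J_j$, with
positive weights, is $O(\sigma)$. So \eqref{eq:J} gives
\[
\|\vec J\|\le O(\sigma)+\lambda\sum_{k=1}^{N-1}|\kappa_{k+1}-\kappa_{k-1}|\,|d_k| .
\]
For $k\in\{1,2,N-2,N-1\}$, at most two steps of \eqref{eq:rec} from the nearer
end give $|d_k|=O(\sigma+\|\vec J\|/N)$. For the other $k$ we have
$\psi_{k\pm1}=\psi$, and therefore
\[
|\kappa_{k+1}-\kappa_{k-1}|
=O\big(|\Delta_{k+1}-\Delta_{k-1}|+|\tilde\Delta_{k+1}-\tilde\Delta_{k-1}|\big).
\]
These coefficients sum to $o(1)$ by Proposition~\ref{prop:fine}. Altogether
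$\|\vec J\|\le O(\sigma)+o(1)\|\vec J\|$, which proves the claim.
\end{proof}

\begin{theorem}[\textit{Global convergence}]\label{thm:main}
Let $f$ be positive and Lipschitz on $[0,1]$. For ALM and for AEQ there are
constants $K_0(f)$ and $C(f)$ with the following property. For each $K\ge K_0$
there are a level vector $\vec q^{\,*}$ and a number $\rho\in(0,1)$ such that,
for every initial level vector $\vec q^{\,(0)}$,
\[
\|\vec q^{\,(i)}-\vec q^{\,*}\|\le C\rho^{\lfloor i/N\rfloor}.
\]
Moreover, $P^{(i-1)}\cdots P^{(0)}$ converges to the matrix with columns
\[
P^*=\big[\,\mathbf 1-\vec q^{\,*},\ \mathbf 0,\ \dots,\ \mathbf 0,\
\vec q^{\,*}\,\big],
\]
so that $\vec q^{\,*}=P^*\vec q^{\,(0)}$.
\end{theorem}
\begin{proof}
Let $0\le s\le1$ and $\vec p=\vec p(s)$, and suppose that the current levels
satisfy $\vec e:=\vec p-\vec q\ge0$. Let $t$ be the weight in the update of
$q_k$, and let $t^*=\tau_k(\Delta_k)$ be the corresponding weight for $\vec p$.
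By \eqref{eq:T},
\[
e_k^{\rm new}=(1-t)e_{k-1}+te_{k+1}+(t^*-t)(h_k+h_{k+1}).
\]
The Lipschitz bounds on $L$ and $\tau_k$ give $|t^*-t|=O(e_{k-1}+e_{k+1})$. Also
$h_k+h_{k+1}=O(1/N)$ and $t\in[\frac14,\frac34]$. For large $N$, therefore,
\begin{equation}\label{eq:spread}
e_k^{\rm new}\ge\tfrac18(e_{k-1}+e_{k+1}),\qquad e_0=e_N=s .
\end{equation}
So $\vec e$ stays nonnegative forever. By induction on $k$, we have
$e_k\ge8^{-k}s$ from the end of the $k$-th sweep onwards. Put
$\rho=1-8^{-N}/C$. After $N$ sweeps, Proposition~\ref{prop:lip} gives
\[
\vec q\le\vec p(s)-8^{-N}s\mathbf 1\le\vec p(\rho s).
\]
The same argument with $\vec e=\vec q-\vec p(-s)$ improves a lower bound
$\vec p(-s)$ to $\vec p(-\rho s)$. Initially
$\vec p(-1)\le\vec q^{\,(0)}\le\vec p(1)$. Hence
\[
\vec p(-\rho^n)\le\vec q^{\,(i)}\le\vec p(\rho^n)\qquad\text{for }i\ge nN .
\]
Proposition~\ref{prop:lip} now gives the first assertion with
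$\vec q^{\,*}=\vec p(0)$.

Let $\vec z^{\,(i)}$ be the sum of the inner columns of
$M_i=P^{(i-1)}\cdots P^{(0)}$, that is,
$\vec z^{\,(i)}=M_i(0,1,\dots,1,0)^T$. If $\vec z\le s\mathbf 1$ at some time,
then $\vec e=s\mathbf 1-\vec z$ evolves by the averages \eqref{eq:T} and obeys
\eqref{eq:spread}. So $N$ sweeps later $\vec z\le(1-8^{-N})s\mathbf 1$. Thus the
inner columns, which are nonnegative, tend to zero. Since
$M_i\vec q^{\,(0)}\to\vec q^{\,*}$, $q_0=0$ and $q_N=1$, the last column tends
to $\vec q^{\,*}$. Since $M_i\mathbf 1=\mathbf 1$, the first tends to
$\mathbf 1-\vec q^{\,*}$.
\end{proof}

\begin{remark}[\textit{Uniqueness and rate}]
Starting the iteration at an equilibrium shows that $\vec q^{\,*}$ is the only
equilibrium with end entries $0$ and $1$. The number $\rho$ depends on $K$ and
is not meant to be sharp.
\end{remark}

\begin{remark}[\textit{Global near optimality}]\label{rem:opt}
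The limit is called a global minimizer in~\cite{AK}. For the true distortion
and a positive Lipschitz density, this holds in the asymptotic sense
\begin{equation}\label{eq:opt}
\mathcal R(\vec q^{\,*})=(1+o(1))\min_{\vec q}\mathcal R(\vec q).
\end{equation}
It does not hold exactly in general. If $f$ is a positive polynomial of degree
two and $K$ is large, then $\vec q^{\,*}$ is not even a stationary point of
$\mathcal R$. Both facts are proved in Appendix~\ref{app:opt}.
\end{remark}

\section{Counterexamples and Discussion}\label{sec:counter}
The updates do not change when $f$ is multiplied by a constant, so we leave
densities unnormalized. By Appendix~\ref{app:root}, $u=T_k(a,b)$ is equivalent to
\begin{equation}\label{eq:R}
R_k\Big(\frac{u-a}{b-u}\Big)=\frac{f(b)}{f(a)},
\end{equation}
where $R_k$ is a smooth increasing bijection from an interval $(y_-,y_+)$ onto
$(0,\infty)$. If $f(a)=0<f(b)$, we take the unique root inside $(a,b)$. It has
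$(u-a)/(b-u)=y_+$ and extends $T_k$ continuously.

A small example shows the mechanism. For AEQ, $R_k(1)=1$,
$R_k(\frac32)=\frac{28}3$ and $R_k(\frac9{10})=\frac{296}{657}$. Take $K=3$ and a
smooth positive $f$ that equals $1$ at $0,\frac23,\frac{11}{15},1$, with
$f(\frac13)=\frac3{28}$ and $f(\frac{11}{30})=\frac{657}{296}$. From the equally
spaced initialization, $(q_1,q_2)$ enters a cycle:
\[
(\tfrac13,\tfrac23)\to(\tfrac13,\tfrac{11}{15})\to(\tfrac{11}{30},\tfrac23)
\to(\tfrac13,\tfrac{11}{15})\to\cdots .
\]
The value $f(q_1)$ affects only the update of $q_2$, so it can be used to steer
that level. This works for large $K$ as well.

\begin{theorem}[\textit{Neither hypothesis can be dropped}]\label{thm:counter}
Fix ALM or AEQ, and fix one of two behaviors: infinitely many level vectors are
equilibria, or some orbit has least period two.
\begin{enumerate}
\item[(a)] For every $K\ge5$, some smooth positive density on $[0,1]$ has this
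behavior.
\item[(b)] Some $C^1$ density on $[0,1]$, positive on $(0,1]$, has this behavior
for infinitely many $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be smooth on $[0,1]$ and positive on $(0,1]$, and let $N\ge5$. As in
Section~\ref{sec:conv}, there is an equilibrium $\vec p$ with end entries $0,1$,
and its gaps are positive. Take $m(x)=x$ for the first behavior and
$m(x)=2p_2-x$ for the second. We modify $f$ near $p_1$ and $p_2$.

For $x$ near $p_2$, set
\[
\hat f(x)=f(p_4)\Big/R_3\Big(\frac{p_3-x}{p_4-p_3}\Big).
\]
This function is increasing, and $\hat f(p_2)=f(p_2)$. Let $\xi(x)$ be
$T_1(0,x)$, computed from the values $f(0)$ and $\hat f(x)$. Then $\xi(p_2)=p_1$.
Also $\xi(x)/x$ is smooth, positive and nondecreasing, so $\xi'>0$. We may thus
define $\hat f$ near $p_1$ by
\[
\hat f(\xi(x))=f(p_3)\Big/R_2\Big(\frac{m(x)-\xi(x)}{p_3-m(x)}\Big).
\]
Join these two positive functions to $f$ by smooth cutoffs, so that $\hat f-f$ is
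supported in $(p_1/2,p_3)$. For the density $\hat f$ and $x$ close to $p_2$,
\eqref{eq:R} gives $T_3(x,p_4)=p_3$ and $T_2(\xi(x),p_3)=m(x)$. A sweep therefore
acts by
\[
(0,q_1,x,p_3,\dots,p_N)\mapsto(0,\xi(x),m(x),p_3,\dots,p_N),
\]
which is the required behavior. Starting from $f=1$ proves (a).

For (b), suppose in addition that $f(x)=x^2$ on some $[0,\eta]$. Then $p_4<\eta$
for large $N$. Indeed, $\log f$ is Lipschitz on $[\eta,1]$. If $p_4\ge\eta$,
summing \eqref{eq:equil} over $k\ge5$ as in Proposition~\ref{prop:fine} gives
$h_5=O(1/N)$. Adjacent gaps are within a factor $3$, so $p_4=O(1/N)$, a
contradiction.

When $p_4<\eta$, the ratios $p_k/p_1$ for $k\le4$ depend only on the scheme.
The first equation, $h_1/h_2=y_+$, fixes $p_2/p_1$. For $k=2,3$ the equation
\[
R_k\big(h_k/(p_{k+1}-p_k)\big)=(p_{k+1}/p_{k-1})^2
\]
fixes $p_{k+1}/p_1$, because its left side decreases and its right side
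increases with $p_{k+1}$. By scale invariance we can take
\[
\hat f(x)=f(x)+p_1^2\,\Phi(x/p_1),
\]
where $\Phi$ is one fixed smooth function supported in $(1/2,p_3/p_1)$.

Start from $f(x)=x^2$ and $\eta=1$. Repeat the modification indefinitely, each
time replacing $\eta$ by $p_1/2$ and choosing a larger $N$. The added terms have
disjoint supports that shrink to $0$. The resulting function is smooth and
positive on $(0,1]$, with $f(x)=O(x^2)$ and $f'(x)=O(x)$, so it is $C^1$ on
$[0,1]$. The orbits built at one stage evaluate $f$ only at $0$ and on that
stage's interval $[p_1/2,1]$. Later stages leave these values unchanged.
\end{proof}

The densities in (b) have bounded slope, so they refute the theorem
of~\cite{AK} however large $K$ is required to be. Truncated normal and truncated
exponential densities, and finite mixtures of them, are covered by
Theorem~\ref{thm:main}. The simulations in~\cite{AK} also use Beta densities that
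vanish at an end point. For those particular densities we neither prove nor
disprove convergence.

\section{Conclusions}
For a positive Lipschitz density and sufficiently many levels, ALM and AEQ
converge exponentially from every initialization to a single, asymptotically
optimal quantizer. The proof consists of two estimates on equilibria and the
comparison inequality \eqref{eq:spread}. If either positivity or the lower bound
on the number of levels is removed, the iterations can cycle or have infinitely
many fixed points.

\appendices
\section{The root of the update equation}\label{app:root}
Let $a<b$, $A=f(a)>0$ and $B=f(b)>0$. The left sides of \eqref{eq:alm} and
\eqref{eq:aeq} are negative at $u=a$ and positive at $u=b$. For $a<u<b$ put
$y=(u-a)/(b-u)$, and change coordinates so that $(a,u,b)=(-y,0,1)$. Then
\[
(1+y)f_{\app}(x)=A(1-x)+B(x+y).
\]
Substituting this expression and integrating gives
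\[
c(y)\,\big[A\,U(y)-B\,V(y)\big]=0,
\]
with $c>0$, $U$ and $V$ as in Table~\ref{tab:UV}.

\begin{table*}
\centering
\caption{\label{tab:UV}The four update rules in the variable $y=(u-a)/(b-u)$}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
\toprule
Rule & $c(y)$ & $U(y)$ & $V(y)$ & $y_0$\\
\midrule
AEQ, all $k$ & $y/3$ & $2y^2+3y-3/y$ & $3-y^2$ & $1$\\
ALM, $2\le k\le N-2$ & $y(1+y)/24$ & $y+2-2/y$ & $1/y+2-2y$ & $1$\\
ALM, $k=1$ & $y(1+2y)/24$ & $4y+4-2/y$ & $1/y+1-2y$ & $1/2$\\
ALM, $k=N-1$ & $y(2+y)/24$ & $y+1-2/y$ & $4/y+4-2y$ & $2$\\
\bottomrule
\end{tabular}
\end{table*}

In every row, $U'>0>V'$ on $(0,\infty)$, $U(y_0)=V(y_0)>0$, $U(1/3)<0$ and
$V(3)<0$. So $U$ has one zero $y_-$ and $V$ has one zero $y_+$, with
$1/3<y_-<y_0<y_+<3$. There is no root outside $(y_-,y_+)$. On that interval
$R_k=U/V$ has positive derivative and increases from $0$ to $\infty$. This gives
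\eqref{eq:R}, and \eqref{eq:psi} with $\psi_k(\Delta)=\log R_k^{-1}(e^\Delta)$.
In the first two rows $R_k(1)=1$ and $R_k'(1)=6$, so
\[
\psi(0)=0,\qquad\psi'(0)=1/6 .
\]
If $A=0<B$, the equation for an interior root is $V(y)=0$, that is, $y=y_+$.

\section{Distortion of the limit}\label{app:opt}
\subsection{Asymptotic optimality}
A level vector divides $[0,1]$ into $n$ pieces, each of which is quantized to one
of its end points. For AEQ these are the $n=K$ gaps. For ALM they are the two
outer gaps and the halves of the other gaps, so $n=2K$. For a piece $I$ put
$w_I=\int_If^{1/3}$, and let $Z=\sum_Iw_I=\int_0^1f^{1/3}$. Since $L$ is
Lipschitz,
\begin{equation}\label{eq:pieces}
\mathcal R(\vec q)=\frac13\sum_Iw_I^3\,e^{O(|I|)} .
\end{equation}

For $\vec q^{\,*}$ and $2\le k\le N-2$, \eqref{eq:equil} reads
\[
\log h_k-\log h_{k+1}=\Delta_k/6+O(N^{-2}).
\]
Summing shows that the numbers $h_kf(q_k^*)^{1/3}$, $2\le k\le N-1$, agree up to
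a factor $1+O(1/N)$. The ratios $h_1/h_2$ and $h_N/h_{N-1}$ are $1+O(1/N)$ for
AEQ and $\frac12+O(1/N)$ for ALM. Hence $w_I=(1+O(1/N))Z/n$ for every piece, and
$\mathcal R(\vec q^{\,*})=(1+o(1))Z^3/(3n^2)$.

A minimizer of $\mathcal R$ therefore has distortion $o(1)$. Each of its pieces
contributes at least $|I|^3\min f/3$, so its longest piece has length $o(1)$. By
convexity $\sum_Iw_I^3\ge Z^3/n^2$, and \eqref{eq:pieces} gives
$\min\mathcal R\ge(1-o(1))Z^3/(3n^2)$. This proves \eqref{eq:opt}.

\subsection{Failure of exact optimality}
The condition $\partial\mathcal R/\partial q_1=0$ is \eqref{eq:alm} or
\eqref{eq:aeq} for $k=1$, with $f$ in place of $f_{\app}$. If it held at
$\vec q^{\,*}$, the same equation would hold for $f-f_{\app}$. When $f$ has
degree two, this difference is a nonzero multiple of $(x+y)(1-x)$ in the
coordinates of Appendix~\ref{app:root}. For that polynomial the left side is
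continuous in $y$. At $y=y_0$ it equals $-1/24$ for ALM and $-1/2$ for AEQ. Since
$y=h_1/h_2\to y_0$, the condition fails for all large $K$.

\end{document}
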